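# Asymptotics of Fingerprinting: The Cost of an Unknown Coalition Size for Score-Based Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary bias-based fingerprinting schemes that rank users by additive scores, when the number $c$ of colluders is unknown. Laarhoven's log-likelihood decoder removes the cut-offs from the encoder, but places $c$ in the score function. We determine how far $c$ can be removed from both.

For every $\delta>0$ we construct one bias distribution and one score function, depending only on $\delta$. For all $n>c$ and all attacks, the top-scoring user is guilty with probability at least $1-\varepsilon$ once the code length reaches $\max\{(2+\delta)c^2,\,C_\delta(\ln\ln\frac{16}{\varepsilon})^{1+\delta}\}\ln\frac{2n}{\varepsilon}$. The power $1+\delta$ cannot be lowered to $1$.

No single score gives an exponentially small error for every $c$, even if it may depend on the code length and the position. If the error is exponentially small against $c_0$ colluders, then the optimal length against a fixed number $c\ge2$ is $(\frac{c-1}{c+1}+o(1))\ln\ln c_0\cdot\ln\frac1\varepsilon$, as first $\varepsilon\to0$ and then $c_0\to\infty$. Finally, $(\frac12+o(1))\ln^*c_0$ scores are necessary and sufficient for error exponents of order $1/c^2$ for all $c\le c_0$ at once.

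## I. Introduction

### A. Fingerprinting

A distributor can discourage redistribution by hiding a different binary code word in each user's copy of the content. Several users may respond by pooling their copies and assembling a new one. A fingerprinting scheme should identify at least one of them from the result, using short code words.

The standard schemes follow Tardos [16]. Each position gets a secret bias, symbols are drawn independently with that bias, and each user receives a score that is a sum over the positions.

### B. Unknown coalition sizes

These schemes are tuned to a coalition size, which the distributor rarely knows. Traditionally the size enters through a cut-off that keeps the biases away from $0$ and $1$. Laarhoven [6] proposed dropping the cut-off and using a logarithmic score function, which itself contains $c$. He later observed that every known scheme has one of these two dependencies, and suggested that no single encoder and decoder can handle all $c$ [7, Section 4.2.2].

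We settle this question for score-based decoders. The answer depends on how small the error probability must be.

### C. Model

There are $n$ users, of whom $c<n$ collude, and the code length is $\ell$.

*1) Encoder:* A *scheme* draws a secret key, consisting of biases $p_1,\dots,p_\ell\in(0,1)$ and score functions $g_1,\dots,g_\ell:\{0,1\}^2\to\mathbb R$. The key may have any distribution. Given the key, the symbols $X_{j,i}$ are independent with $\mathbb P(X_{j,i}=1)=p_i$.

A *fixed scheme* is a pair $(F,g)$ used at every length. Its biases are i.i.d. with law $F$, and $g_i(x,y)=g(x,y,p_i)$.

*2) Collusion channel:* The colluders see their own code words and output $Y\in\{0,1\}^\ell$ by any randomized rule that obeys the marking assumption [3]. That is, where their symbols agree, $Y$ must agree with them.

A *tally attack* treats positions independently. It outputs $1$ with probability $\theta_z$ when the colluders hold $Z=z$ ones, where $\theta_0=0$ and $\theta_c=1$. We call it *mixing* if $0<\theta_z<1$ for $0<z<c$. Two examples are the interleaving attack ($\theta_z=z/c$) and the coin-flip attack ($\theta_z=\frac12$ for $0<z<c$).

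*3) Decoder:* User $j$ gets the score $S_j=\sum_i g_i(X_{j,i},Y_i)$, and the users with the highest score are accused, as in [11]. An *error* occurs if some innocent user scores at least as high as every colluder. In that event every threshold accuses either an innocent user or nobody. Our lower bounds therefore also cover threshold decoders, however the threshold is chosen.

*4) Code lengths:* Let $\varepsilon_\ell(c)$ be the largest error probability, over all attacks, when there is one innocent user. With $n$ users the worst-case error lies between $\varepsilon_\ell(c)$ and $n\varepsilon_\ell(c)$. A *family* is any sequence of schemes with $\ell\to\infty$. For a family we put
$$L(c)=\limsup_{\ell\to\infty}\frac{\ell}{\ln(1/\varepsilon_\ell(c))}.$$
This is the constant in front of $\ln(1/\varepsilon)$ in the code length. It is finite exactly when the error decays exponentially. For instance, it is finite if length $O(\ln n)$ gives error $n^{-\gamma}$ for some fixed $\gamma>0$.

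### D. Related work

Tardos [16] obtained the optimal order $c^2\ln(n/\varepsilon)$ for known $c$. For large $n$ and then large $c$, the optimal length is $(2+o(1))c^2\ln n$ [2], [4]. Oosterwijk et al. [12] found the score function
$$h(x,y,p)=\frac{(x-p)(y-p)}{p(1-p)},$$
which attains this constant with cut-offs depending on $c$; see also [5]. Laarhoven [6] argued by a Gaussian approximation that $\ln(1+h/c)$ does so without cut-offs, and left provable error bounds against arbitrary attacks open. We use none of these claims in our proofs.

For a single score designed for up to $c_0$ colluders, the guarantees we know of are polynomial in $c_0$, even when $c$ is small. They have order $c_0^2\ln(n/\varepsilon)$ in the static setting [14], [16] and $cc_0\ln(n/\varepsilon)$ in the dynamic setting [8]. The universal scheme of [8] avoids this loss by keeping one score for each candidate coalition size.

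Decoders that combine several additive scores also appear in [1], [9]. Other decoders use empirical mutual information [10] or the symbols of all users [13], and these lie outside our model. We know of no earlier lower bound on the cost of serving several coalition sizes with the same scores.

### E. Contributions and outline

Table I lists the results. Section II constructs the schemes with one score. Section III proves the lower bounds for one score and finds the exact leading constant. Section IV treats several scores. Throughout, $\ln^*x$ is the number of times $\ln$ must be applied to $x$ to reach a value at most $1$.

**Table I.** Overview of the results. Here $C$ depends only on $\delta$, and $o(1)$ refers to $c_0\to\infty$.

| Setting | Construction | Lower bound |
|---|---|---|
| Fixed scheme, all $c$ | $\ell=\max\{(2+\delta)c^2,C(\ln\ln\frac{16}\varepsilon)^{1+\delta}\}\ln\frac{2n}\varepsilon$ | Power $1$ is impossible |
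| One score, all $c\le c_0$ | $L(c)\le\max\{(2+\delta)c^2,C\ln\ln c_0\}$ | $L(2)\ge(\frac13-o(1))\ln\ln c_0$ |
| One score, fixed $c\ge2$, $L(c_0)<\infty$ | $L(c)\le(\frac{c-1}{c+1}+o(1))\ln\ln c_0$ | $L(c)\ge(\frac{c-1}{c+1}-o(1))\ln\ln c_0$ |
| $K$ scores, $L(c)=O(c^2)$ for all $c\le c_0$ | $K=\lceil\frac12\ln^*c_0\rceil$ | $K\ge(\frac12-o(1))\ln^*c_0$ |

## II. Universal decoding with one score

For a bias $p$ we write
$$r=\min\{p,1-p\},\qquad \lambda=\ln(1/r),\qquad \sigma=\sqrt{p(1-p)}.$$
The *rare* symbol is $1$ if $p\le\frac12$, and $0$ otherwise. The arcsine density is $f^*=1/(\pi\sigma)$. We write $x^+=\max\{x,0\}$, and $\mathbb E_p$ for expectation given the bias.

### A. Comparing an innocent user with the coalition

For a tally attack let $\bar\theta(p)=\mathbb E_pY$. This is a polynomial with $\bar\theta(0)=0$, $\bar\theta(1)=1$ and $|\bar\theta'|\le c$. For a score function let
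$$a=g(1,1)-g(0,1)-g(1,0)+g(0,0)$$
be the coefficient of $xy$ in its multilinear expansion.

Let user $0$ be innocent and let users $1,\dots,c$ collude. Differentiating the binomial law gives the familiar identity $\operatorname{Cov}_p(Z,Y)=\sigma^2\bar\theta'(p)$ (cf. [15], [16]). Hence
$$\mathbb E_p[g(X_0,Y)-g(X_1,Y)]=-\frac{a\sigma^2\bar\theta'(p)}{c}.\tag{1}$$

Our constructions use i.i.d. biases with a density $f$, and scores of the form
$$g(x,y,p)=a(p)\,(x-p)\,(y-b(p)),\qquad a=\frac{w}{f\sigma^2}.\tag{2}$$
Here $w\ge0$ and $b\in[0,1]$ are functions of $p$, with $w=0$ wherever $f=0$. In one position, the innocent score minus the average colluder score is
$$\Delta=a\,(X_0-Z/c)(Y-b).$$
If user $0$ causes an error, then $\sum_i\Delta_i\ge0$. The first part of the next lemma is Tardos's conditioning argument.

**Lemma 1.** *Let $g$ in (2) be bounded and let $s>0$. Every attack satisfies $\mathbb E\,e^{s\sum_i\Delta_i}\le(\max_\theta\mathbb E_\theta e^{s\Delta})^\ell$, where the maximum is over tally attacks. Moreover,*
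$$\mathbb E_\theta e^{s\Delta}\le1-\frac sc\int_0^1w\bar\theta'\,dp+\frac{s^2}2\,\mathbb E_\theta\big[\Delta^2e^{s\Delta^+}\big].\tag{3}$$

*Proof.* Condition on the colluders' code words and on $Y$. The pairs $(p_i,X_{0,i})$ are then independent, and the law of each depends only on $Z_i$. So the conditional expectation is a product $\prod_im(Z_i,Y_i)$ for some function $m$. Replace each $Y_i$ by the permitted symbol that maximizes $m(Z_i,\cdot)$, and use that the $Z_i$ are i.i.d. This proves the first claim.

The second follows from (1) and $e^x\le1+x+\frac12x^2e^{x^+}$. ∎

### B. A damped interleaving decoder

The function $h$ is the case $f=w=f^*$, $b=p$ of (2). We modify it using two small constants $\beta$ and $\zeta$:
$$w(p)=\frac1{\pi(\sigma+\beta)},\qquad b(p)=\begin{cases}1&p<\zeta,\\ p&\zeta\le p\le1-\zeta,\\ 0&p>1-\zeta.\end{cases}\tag{4}$$

The constant $\beta$ makes the variance finite. The choice of $b$ discards an extremely biased position whenever the output is the rare symbol. Tardos [16] discarded all positions with output $0$, whereas here the discarded symbol depends on the bias. As a result, a large score in a single position is always negative.

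*Truncating $g$ at $r_0$* means setting $w=0$ where $r<r_0$.

**Proposition 1.** *For each $\delta>0$ there are $\beta,\zeta\in(0,\frac1{16}]$ and $C$ with the following property. Let $c\ge1$, $\Lambda\ge1$ and $0<r_0\le\zeta\beta^2/c$. Suppose that*
$$f\ge(1-\zeta)f^*\ \text{ on }(0,1),\qquad f\ge\frac1{\Lambda r\lambda}\ \text{ where }r_0\le r<\zeta.$$
*Use the score (2), (4), truncated at $r_0$, and let $\bar S$ be the average total score of the colluders. Then, under any attack, each of the events $\{\sum_i\Delta_i\ge-\beta\ell/c\}$ and $\{\bar S\le\beta\ell/c\}$ has probability at most*
$$\exp\big(-\ell/\max\{(2+\delta)c^2,\ C\Lambda\}\big).$$

*Proof.* Fix a tally attack. In this proof $w$ denotes the untruncated function in (4).

*The mean.* Define
$$V=\int_0^1\frac{\pi w^2}{\sigma}\,\mathbb E_p(Y-p)^2\,dp.$$
Since $\pi w^2/\sigma\le f^*/\beta^2$, we have $V\le\beta^{-2}$. We also have
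$$\mathbb E_p(Y-p)^2=\sigma^2+(\bar\theta-p)(1-2p),\qquad w'=-\frac{\pi w^2(1-2p)}{2\sigma}.$$
The function $\bar\theta-p$ vanishes at both endpoints, so integrating $w\,(\bar\theta-p)'$ by parts gives
$$\int_0^1w\bar\theta'\,dp-\frac V2=\int_0^1\Big(w-\frac{\pi w^2\sigma}2\Big)dp=:J(\beta).\tag{5}$$

The right side does not depend on the attack or on $c$. By dominated convergence it tends to $\frac12$ as $\beta\to0$. Fix $\beta$ with $J(\beta)-3\beta\ge1/(2+\delta)$. Truncation changes $\int w\bar\theta'$ by at most $2r_0c/(\pi\beta)\le\beta$.

*The second moment.* Given $p$, the symbol $X_0$ is independent of $(Z,Y)$. Therefore
$$\mathbb E_p\Delta^2\le a^2\sigma^2\big(\mathbb E_p(Y-b)^2+1/c\big).$$
We have $fa^2\sigma^2\le\pi w^2/((1-\zeta)\sigma)$, and the set $\{r<\zeta\}$ has arcsine measure at most $2\sqrt\zeta$. Thus
$$\mathbb E\Delta^2\le\frac{V+\beta^{-2}(2\sqrt\zeta+1/c)}{1-\zeta}.\tag{6}$$

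*The exponential factor.* Take $s=\min\{1/c,\ \zeta,\ \beta c/(4\Lambda)\}$. The two assumptions on $f$ give
$$a\le\frac2{\beta\sqrt r}\ \text{ everywhere},\qquad a\le\frac{\Lambda\lambda}\beta\ \text{ where }r_0\le r<\zeta.\tag{7}$$
So $s|\Delta|\le2\sqrt\zeta/\beta$ when $r\ge\zeta$.

Now let $r_0\le p<\zeta$; the other end is symmetric. Here $\Delta\le aZ/c$. Put $t=sa/c$, so that $e^t\le r^{-1/4}$ by (7). Differentiating the binomial moment generating function twice gives
$$\mathbb E_p\big[(Z/c)^2e^{tZ}\big]\le(re^t+r^2e^{2t})\,e^{cr(e^t-1)}\le2e\,r^{3/4}.$$
The last step uses $cr(e^t-1)\le sare^t\le2\zeta/\beta\le1$, which holds for small $\zeta$. Also $fa^2=wa/\sigma^2\le2\beta^{-2}r^{-3/2}$. Hence the outcomes with $r<\zeta$ and $\Delta>0$ contribute $O(\beta^{-2}\zeta^{1/4})$ to $\mathbb E[\Delta^2e^{s\Delta^+}]$.

Combining this with (6), $sc\le1$ and $s\le\zeta$, we get
$$sc\,\mathbb E\big[\Delta^2e^{s\Delta^+}\big]\le\frac{e^{2\sqrt\zeta/\beta}}{1-\zeta}\Big(V+\frac{2\sqrt\zeta+\zeta}{\beta^2}\Big)+O\Big(\frac{\zeta^{1/4}}{\beta^2}\Big).$$
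Since $V\le\beta^{-2}$, we can fix $\zeta$, depending only on $\beta$, so that the right side is at most $V+2\beta$.

*Conclusion.* By (3) and (5), $\mathbb Ee^{s\Delta}\le1-\frac sc(J(\beta)-2\beta)$. Lemma 1 and Markov's inequality bound the probability of the first event by $\exp(-\ell s/((2+\delta)c))$. This has the stated form, because $c/s\le\max\{c^2,\zeta^{-2},4\Lambda/\beta\}$.

The innocent score has mean zero given the key, the colluders' words and $Y$. Jensen's inequality therefore gives $\mathbb Ee^{-s\bar S}\le\mathbb Ee^{s\sum\Delta_i}$, and the same bound follows for the second event. ∎

### C. Code lengths

We first remove every design parameter except $\delta$.

**Theorem 1.** *For each $\delta>0$ there are a constant $C$ and a fixed scheme, with a bias density positive on $(0,1)$, such that the following holds. For all $n>c\ge1$, all $\varepsilon\in(0,1)$ and all attacks, the error probability is at most $\varepsilon$ whenever*
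$$\ell\ge\max\Big\{(2+\delta)c^2,\ C\big(\ln\ln\tfrac{16}\varepsilon\big)^{1+\delta}\Big\}\ln\frac{2n}\varepsilon.$$

*Proof.* The function $1/(r\lambda(\ln\lambda)^{1+\delta})$ is integrable on $\{r<\zeta\}$. Let $u$ be the probability density proportional to it on this set. Take $f=(1-\zeta)f^*+\zeta u$ and the untruncated score (2), (4).

For the analysis only, put $r_0=\zeta\beta^2\varepsilon/c$. Let $Z_i'$ be the number of colluders holding the rare symbol in position $i$. For every innocent user, the positions with $r_i<r_0$ contribute at most
$$U=\sum_{i:\,r_i<r_0}a(p_i)Z_i'/c$$
to $\sum\Delta_i$. We have
$$\mathbb EU=\ell\int_{r<r_0}\frac{w}{1-r}\,dp\le\frac{2\ell r_0}\beta,$$
so $\mathbb P(U>\beta\ell/c)\le\varepsilon/2$.

Proposition 1 applies to the remaining positions with $\Lambda=O_\delta((\ln\ln(1/r_0))^{1+\delta})$. For a suitable $C'=C'(\delta)$,
$$C\Lambda\le\max\{2c^2,\ C'(\ln\ln\tfrac{16}\varepsilon)^{1+\delta}\}.$$
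A union bound over the innocent users now adds at most $\varepsilon/2$. ∎

For fixed $\varepsilon$, this one scheme comes within a factor $1+\delta/2$ of the length $2c^2\ln n$, for all sufficiently large $c$ as $n\to\infty$. If a bound $c_0$ is available, the dependence on $\varepsilon$ becomes purely logarithmic.

**Theorem 2.** *For each $\delta>0$ there is a constant $C$ such that every $c_0\ge16$ admits a fixed scheme with the following property. For all $c\le c_0$, $n>c$, $\varepsilon\in(0,1)$ and all attacks, the error probability is at most $\varepsilon$ whenever*
$$\ell\ge\max\{(2+\delta)c^2,\ C\ln\ln c_0\}\ln(n/\varepsilon).$$

*Proof.* For $r_0<1/e$, the function
$$u_{r_0}(p)=\frac{\mathbb 1\{r_0\le r\le1/e\}}{2r\lambda\,\ln\ln(1/r_0)}\tag{8}$$
is a probability density. Take $r_0=\zeta\beta^2/c_0$ and $f=(1-\zeta)f^*+\zeta u_{r_0}$, and truncate the score at $r_0$. Apply Proposition 1 with $\Lambda=2\zeta^{-1}\ln\ln(1/r_0)$, followed by a union bound. ∎

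## III. Lower bounds for one score

We now show that the double logarithms in both theorems are necessary. A large coalition can turn the moderately biased positions against the decoder, so the score must put comparable weight on extreme biases. Against a small coalition, a few rare symbols in those positions can then reverse the ranking.

### A. The contrarian attack

Fix integers $2\le k_0\le c_0$ and a nondecreasing function $\omega\ge1$ on $[k_0,\infty)$. Let
$$\Lambda=\sum_{k=k_0}^{c_0}\frac1{k\,\omega(k)}.$$
In each position, the $c_0$ colluders act as follows.

1. They draw $k\in\{k_0,\dots,c_0\}$ with probability $1/(\Lambda k\omega(k))$, and select $k$ of their members in random order.
2. If these members all hold the same symbol, they output it.
3. Otherwise they output the opposite of the first member's symbol.

This is a tally attack. It is mixing because $k=c_0$ has positive probability. Given $k$, it outputs $1$ with probability $p^k+(1-p)-(1-p)^k$. Consequently
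$$\sigma^2\bar\theta'=\tau-\sigma^2,\qquad \tau=\frac1\Lambda\sum_{k=k_0}^{c_0}\frac{r(1-r)^k+(1-r)r^k}{\omega(k)}.\tag{9}$$
Splitting the terms $r(1-r)^k$ at any $x\ge0$ gives
$$\Lambda\tau\le rx+\frac1{\omega(\max\{x,k_0\})}+r^{k_0}.\tag{10}$$

For a score function we write $W=\max_y|g(1,y)-g(0,y)|$. Note that $|a|\le2W$.

### B. Fixed schemes

**Theorem 3.** *Suppose a fixed scheme has $\varepsilon_\ell(2)\le e^{-\kappa\ell/\ln\ell}$ for some $\kappa>0$ and all large $\ell$. Then there is a coalition size $c_0$ for which $\varepsilon_\ell(c_0)\to1$.*

*Proof.* Consider two interleaving colluders and one innocent user. Put $\varphi(t)=\mathbb E[r\,\mathbb 1\{W\ge t\}]$.

*Tails of $W$.* Consider the following event in one position: $W\ge t$, the output attains the maximum defining $W$, the innocent user and colluder 1 hold the higher-scoring symbol, and colluder 2 holds the other. Its probability is at least
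$$\tfrac12\mathbb E[r^3\mathbb 1\{W\ge t\}]\ge\tfrac12\varphi(t)^3.$$
Two such positions, with the colluders exchanged in the second, put the innocent user at least $t$ ahead of both.

Let $R_\ell$ be the sum of $W$ over those of $\ell$ further positions where the three symbols are not all equal. Neither colluder gains more than $R_\ell$ in these $\ell$ positions. Let $m_\ell$ be the least $t\ge1$ with $\mathbb P(R_\ell\le t)\ge\frac12$. Then $\varepsilon_{\ell+2}(2)\ge\varphi(m_\ell)^6/8$, so
$$\varphi(m_\ell)\le e^{-\Omega(\ell/\ln\ell)}.\tag{11}$$

One position contributes at least $t$ to $R_\ell$ with probability at most $3\varphi(t)$. By (11) and a union bound, $m_{2\ell}\le2\ell m_\ell$ for large $\ell$. Thus $m_{2^j}\le2^{O(j^2)}$, and (11) shows that $\mathbb E[rW]=\int_0^\infty\varphi(t)\,dt$ is finite.

Markov's inequality now gives $m_\ell=O(\ell)$. Using (11) again, we find $\kappa'>0$ with $\varphi(t)\le e^{-2\kappa't/\ln t}$ for large $t$. In particular,
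$$\mathbb E\big[rW^2e^{\kappa'W/\ln W}\,\mathbb 1\{W\ge3\}\big]<\infty.$$
So $W$ is integrable over the set where $W\ge3$ and $re^{\kappa'W/\ln W}\ge1$. Off that set, $W=O(\lambda\ln(2+\lambda))$. Therefore
$$\mathbb E\Big[\frac{|a|}{\lambda\ln(2+\lambda)}\Big]<\infty.\tag{12}$$

*The sign of the mean.* Let $M=\mathbb E[a\sigma^2]$. The two differences between the innocent score and a colluder's score in one position have finite variance, and mean $-M/2$ by (1). Their sum is nonconstant, since otherwise $W=0$ almost surely and all users tie. If $M\le0$, the bivariate central limit theorem would keep $\varepsilon_\ell(2)$ bounded away from zero. Hence $M>0$.

*The large coalition.* Use the contrarian attack with $k_0=16$ and $\omega(k)=\ln k\,\ln\ln k$. Taking $x=r^{-1/2}$ in (10) gives $\Lambda\tau=O(1/(\lambda\ln(2+\lambda)))$, uniformly in $c_0$. Since $\Lambda\to\infty$ as $c_0\to\infty$, (12) yields $\mathbb E[a\tau]<M$ for some $c_0$.

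By (1) and (9), the innocent user then gains $(M-\mathbb E[a\tau])/c_0>0$ per position on each colluder, in expectation. The law of large numbers completes the proof. ∎

If Theorem 1 held with the power $1$ in place of $1+\delta$, its case $c=2$, $n=3$ would give the hypothesis of Theorem 3. The conclusion would then contradict its case $c=c_0$.

### C. Arbitrary schemes

General schemes can do better than fixed ones, for example by adapting the score to $\ell$. To cover them we use the usual change of measure for large deviation lower bounds, after neutralizing positions with exceptional weights. We state the argument for $K$ scores $g_i^1,\dots,g_i^K$, as Section IV needs this.

Fix the key and let $m=\lceil\ell^{2/3}\rceil$. First remove all positions with $r_i<1/\ell$. Then, for $k=1,\dots,K$ in turn, remove the $2m$ remaining positions with the largest $W_i^k$, or all of them if fewer remain. Let $I$ be the set of positions left. It depends only on the key.

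Take $c\ge2$ colluders using a mixing attack, and $K$ innocent users $1',\dots,K'$. A *configuration* lists their $c+K$ symbols and an output allowed by the marking assumption. Let $P_i$ be its law in position $i$, and put
$$D_i^k=g_i^k(X_{k',i},Y_i)-g_i^k(X_{1,i},Y_i).$$
Let $\mathcal F$ be the event that, for every $k$, user $k'$ has a $k$th score at least as high as that of every colluder. We write $\mathrm{KL}$ for relative entropy in nats.

**Lemma 2.** *For $i\in I$, let $Q_i$ be a law on configurations that is invariant under permutations of the colluders. If $\sum_{i\in I}\mathbb E_{Q_i}D_i^k\ge0$ for every $k$, then*
$$\mathbb P(\mathcal F\mid\text{key})\ge\exp\Big(-\sum_{i\in I}\mathrm{KL}(Q_i\|P_i)-o(\ell)\Big).$$
*The term $o(\ell)$ depends on $c$, $K$ and the attack, but not on the key or the $Q_i$.*

*Proof.* Require that no user holds the rare symbol in any position with $r_i<1/\ell$. This has probability at least $4^{-(c+K)}$, and all users tie in those positions. In every other position, each configuration has probability $\Omega(\ell^{-(c+K)})$.

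In a position removed at step $k$, prescribe an output that attains $W_i^k$. Give each innocent user $j'$ a symbol that maximizes the $j$th score for this output. Give one colluder a symbol that maximizes the $k$th score, and give the other colluders the opposite symbol. The favoured colluder is number 1 in the first $m$ such positions and number 2 in the rest.

These prescriptions have probability $e^{-O(m\ln\ell)}=e^{-o(\ell)}$. Under them, no user $k'$ loses to a colluder in the $k$th score in any removed position. This settles the case $I=\emptyset$. Otherwise, user $k'$ leads every colluder by at least $mW_*^k$, where $W_*^k=\max_{i\in I}W_i^k$.

Let $Q=\prod_{i\in I}Q_i$ and $P=\prod_{i\in I}P_i$. Under $Q$, the difference on $I$ between the $k$th scores of $k'$ and of a given colluder has nonnegative mean and variance at most $\ell(W_*^k)^2$. By Chebyshev's inequality, it falls below $-mW_*^k$ with probability at most $\ell^{-1/3}$.

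Also, under $Q$, the variable $\ln(Q/P)$ has mean $\sum\mathrm{KL}(Q_i\|P_i)$ and variance $O(\ell\ln^2\ell)$. So with $Q$-probability $1-o(1)$, none of the $cK$ leads is overturned and $\ln(Q/P)$ exceeds its mean by at most $m$. The $P$-probability of this event is at least $(1-o(1))\exp(-\sum\mathrm{KL}(Q_i\|P_i)-m)$. Independence of the positions gives the claim. ∎

**Theorem 4.** *Fix $c\ge2$. Every family of schemes with $L(c_0)<\infty$ satisfies*
$$L(c)\ge\Big(\frac{c-1}{c+1}-o(1)\Big)\ln\ln c_0,$$
*where $o(1)\to0$ as $c_0\to\infty$, uniformly over families. In particular, no family has $L(c)<\infty$ for all $c$.*

*Proof.* Use the contrarian attack with $\omega=\ln$ and $k_0=\lceil\ln c_0\rceil$, so that $\Lambda\sim\ln\ln c_0$. We claim that, uniformly in $p$,
$$\Lambda\tau=o(1),\qquad \Lambda\tau\lambda\le1+o(1).\tag{13}$$
Taking $x=0$ in (10) gives $\Lambda\tau\le2/\ln k_0$. This proves the first claim, and the second when $\lambda\le\sqrt{\ln k_0}$. For larger $\lambda$, take $x=1/(r\lambda^2)$ to get
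$$\Lambda\tau\lambda\le\frac1\lambda+\frac\lambda{\lambda-2\ln\lambda}+\lambda r^{k_0}=1+o(1).$$

Let $K=1$. For each key define
$$\Gamma=\sum_{i\in I}a_i(\tau_i-\sigma_i^2).$$

*Keys with $\Gamma\le0$.* Under the contrarian attack, (1) and (9) give $\sum_{i\in I}\mathbb E_{P_i}D_i=-\Gamma/c_0\ge0$. Lemma 2 with $Q_i=P_i$ shows that the error probability for such a key is $e^{-o(\ell)}$. Since $L(c_0)<\infty$, these keys have total probability at most $\frac12$ for large $\ell$.

*Keys with $\Gamma>0$.* Let $c$ colluders use the interleaving attack, so that $\mathbb E_{P_i}D_i=-a_i\sigma_i^2/c$. Consider two events in position $i$.

- $A$: the innocent user and exactly one colluder hold the rare symbol, and the output is the rare symbol.
- $B$: exactly one colluder holds the rare symbol, the innocent user does not, and the output is the other symbol.

Their probabilities satisfy $P_i(A)\ge2^{-c}r_i^2$ and $P_i(B)\ge2^{-c}r_i$. If the rare symbol is $1$, then
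$$\mathbb E[D_i\mid A]=\tfrac{c-1}c\big(g_i(1,1)-g_i(0,1)\big),\qquad \mathbb E[D_i\mid B]=\tfrac1c\big(g_i(0,0)-g_i(1,0)\big).$$
The other case is symmetric. So the mixture $R_i=\frac1cP_i(\cdot\mid A)+\frac{c-1}cP_i(\cdot\mid B)$ satisfies
$$\mathbb E_{R_i}D_i=\frac{c-1}{c^2}a_i,\qquad \mathrm{KL}(R_i\|P_i)\le\frac{c+1}c\lambda_i+c\ln2,$$
where the second bound uses convexity.

If $a_i\le0$, put $Q_i=P_i$. Otherwise put $Q_i=(1-\alpha_i)P_i+\alpha_iR_i$ with $\alpha_i=c\tau_i/(c-1)$. By (13), $\alpha_i\le1$ for large $c_0$. In both cases
$$\mathbb E_{Q_i}D_i\ge a_i(\tau_i-\sigma_i^2)/c,$$
and these lower bounds sum to $\Gamma/c>0$. By convexity and (13),
$$\mathrm{KL}(Q_i\|P_i)\le\tau_i\Big(\frac{c+1}{c-1}\lambda_i+2c\Big)\le\frac1\Lambda\Big(\frac{c+1}{c-1}+o(1)\Big).$$
These keys have total probability at least $\frac12$, so Lemma 2 gives the theorem. ∎

### D. The leading constant

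The constant in Theorem 4 is exact.

**Theorem 5.** *Fix $c\ge2$. For each large $c_0$ there is a fixed scheme, depending on $c$ and $c_0$, with $L(c')<\infty$ for all $c'\le c_0$ and*
$$L(c)\le\Big(\frac{c-1}{c+1}+o(1)\Big)\ln\ln c_0.$$

*Proof.* Fix a small $\delta>0$, then a small $\zeta>0$, and put $r_0=\zeta/(2c_0)$. In (2) take
$$(f,w)=\begin{cases}(\zeta,\ 1)&r\ge\zeta,\\ \big(1/(2\Lambda r\lambda),\ \frac12+\zeta\big)&r_0\le r<\zeta,\\ (0,\ 0)&r<r_0.\end{cases}$$
Here $\Lambda$ normalizes $f$, so $\Lambda\sim\ln\ln c_0/(1-\zeta+2\zeta^2)$. Take $b=\frac{c-1}{c+1}$ for $p\le\frac12$, and $b=\frac2{c+1}$ otherwise. Then
$$\int w\bar\theta'=(\tfrac12+\zeta)\big[\bar\theta(1-r_0)-\bar\theta(r_0)\big]+(\tfrac12-\zeta)\big[\bar\theta(1-\zeta)-\bar\theta(\zeta)\big].$$

For $c'$ colluders, the marking assumption gives $\bar\theta(1-x)-\bar\theta(x)\ge1-2c'x$. This difference is also at least $-1$. So the integral is at least $\zeta$ for every $c'\le c_0$. The score is bounded, and Lemma 1 with a small $s$ gives $L(c')<\infty$.

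For $c$ colluders the integral is at least $1-2c\zeta$. Take
$$s=\frac{(1-2\delta)\,c(c+1)}{(c-1)\Lambda}.$$
Let $r_0\le p<\zeta$; the other end is symmetric. Here $a=(1+2\zeta)\Lambda\lambda/(1-r)$, so for small $\zeta$,
$$t:=sa\,\frac{c-1}{c(c+1)}\le(1-\delta)\lambda.$$

If $Y=0$, then $s\Delta\le tZ$. If $Y=1$, then $Z\ge1$, and hence $s\Delta\le2tX_0$. In both cases $s\Delta\le tN$, where $N=X_0+Z$. Moreover $\Delta=0$ when $N=0$, and $|s\Delta|=O_c(\lambda)$ always. Summing over $N\ge1$ gives
$$\mathbb E_p\big[(s\Delta)^2e^{s\Delta^+}\big]\le O_c(\lambda^2)\sum_{k\ge1}\binom{c+1}kr^{\delta k}=O_c(\lambda^2r^\delta).$$

For $r\ge\zeta$ we have $|s\Delta|=O_{c,\zeta}(1/\Lambda)$. Thus (3) yields, for every tally attack,
$$\Lambda\big(1-\mathbb Ee^{s\Delta}\big)\ge(1-2\delta)(1-2c\zeta)\frac{c+1}{c-1}-O_c\Big(\int_0^\zeta\lambda r^{\delta-1}dr\Big)-O_{c,\zeta}(1/\Lambda).$$
Apply Lemma 1, and let $c_0\to\infty$, then $\zeta\to0$, then $\delta\to0$. ∎

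## IV. Universal decoding with several scores

The distributor can avoid Theorem 4 by keeping $K$ additive scores per user. A decoder now chooses $K$ thresholds, possibly infinite, in any way it likes. It accuses every user who reaches at least one of them, and it errs if it accuses nobody or an innocent user.

In this section $\varepsilon_\ell(c)$ is the decoder's worst-case error probability with $K$ innocent users, and $L(c)$ is defined as before. The event $\mathcal F$ of Lemma 2 forces an error, also when further innocent users are present.

### A. Nested truncations

**Theorem 6.** *For each $\delta>0$ there is a constant $C$ such that every $c_0\ge2$ admits a scheme with $K=\lceil\frac12\ln^*c_0\rceil$ scores and the following property. Its decoder does not use $c$. For all $c\le c_0$, $n>c$, $\varepsilon\in(0,1)$ and all attacks, it errs with probability at most $\varepsilon$ whenever*
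$$\ell\ge\max\{(2+\delta)c^2,\ C\}\ln(2Kn/\varepsilon).$$

*Proof.* Let $B_0=1$ and $B_k=\exp(\exp B_{k-1})$, so that $B_K\ge c_0$. With $\beta,\zeta$ from Proposition 1, put $x_k=\zeta\beta^2/B_k^2$. Using the densities (8), take
$$f=(1-\zeta)f^*+\zeta\sum_{k\ge1}2^{-k}u_{x_k}.$$
Score $k$ is (2), (4), truncated at $x_k$. The decoder finds the least $k$ for which some user's $k$th score is at least $\beta\ell/B_k$. It accuses the users with the highest $k$th score.

Write $H=\max\{(2+\delta)c^2,C\}$ with $C=C(\delta)$ large. Let $j\ge1$ be least with $c\le B_j$, so that $c\ge B_{j-1}$.

First let $k\le j$ with $c\le B_k^2$. Proposition 1 applies to score $k$ with $\Lambda=O_\delta(2^kB_{k-1})$. Since $2^kB_{k-1}=o(B_{k-1}^2)$ as $k\to\infty$, its bound is at most $e^{-\ell/H}$. So an innocent user tops score $k$ with probability at most $ne^{-\ell/H}$. For $k=j$, the second event of the proposition shows that the decoder stops by step $j$, except with probability $e^{-\ell/H}$.

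Now let $c>B_k^2$. By (4) and (7), a score in one position is at most $G=2/(\beta\sqrt\zeta)$. Given the biases and $Y$, an innocent user's scores are independent, with mean zero and variance at most $a^2\sigma^2$. For $0<s\le1/G$, each has moment generating function at most $1+2s^2a^2\sigma^2$. Since $\int fa^2\sigma^2\le2/\beta^2$, the total score $S$ satisfies
$$\mathbb Ee^{sS}\le e^{4s^2\ell/\beta^2}.$$
So $S$ reaches $\beta\ell/B_k$ with probability at most $e^{-\Omega_\delta(\ell/B_k^2)}\le e^{-\Omega_\delta(\ell/c)}\le e^{-\ell/H}$.

The total error probability is at most $(1+Kn)e^{-\ell/H}\le\varepsilon$. ∎

### B. The number of scores

**Theorem 7.** *Fix $\rho\ge1$. If a family with $K$ scores has $L(c)\le\rho c^2$ for all $2\le c\le c_0$, then $K\ge(\frac12-o(1))\ln^*c_0$ as $c_0\to\infty$. This holds even if only the coin-flip attack is allowed.*

*Proof.* Put $c_1=\lceil50(\rho+K)\rceil$. We will show that
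$$\ln^*c_0\le2K+\ln^*(c_1^{10}),\tag{14}$$
which implies the theorem. We may assume $c_1\le c_0$.

Fix a key. With sums over $i\in I$, define
$$A_k=\sum(a_i^k)^+\sigma_i^2,\qquad N_k=\sum\frac{(a_i^k)^+}{\lambda_i},\qquad d_k(c)=\sum(a_i^k)^+r_i(1-r_i)^c.$$
For an integer $c\in[c_1,c_0]$, put $\gamma=1/(2c\sqrt{\rho K})$ and $\xi=c^{-6}$. Say that score $k$ *serves* $c$ if
$$d_k(c)>\tfrac12\gamma A_k+\tfrac14\xi N_k.$$

*A size that no score serves.* Let $c$ such colluders use the coin-flip attack. Then $\bar\theta=\frac12(1+p^c-(1-p)^c)$, which lies between $p$ and $\frac12$. By (1),
$$\mathbb E_{P_i}D_i^k\ge-(a_i^k)^+r_i(1-r_i)^c.$$
We modify $P_i$ in two ways.

First, for each $k$ with $a_i^k>0$, redraw the symbol of user $k'$, independently given $Y$, with
$$\mathbb P(X_{k'}=1\mid Y=y)=p+\gamma\,\frac{(y-\bar\theta)\sigma^2}{\bar\theta(1-\bar\theta)}.$$
These are valid probabilities because $\gamma\le\frac12$. Call the resulting law $\tilde P_i$. The symbol keeps its marginal law and has covariance $\gamma\sigma^2$ with $Y$, so the mean of $D_i^k$ rises by $\gamma(a_i^k)^+\sigma_i^2$. Each redraw has $\chi^2$-divergence $\gamma^2\sigma^2/(\bar\theta(1-\bar\theta))\le\gamma^2$. Hence $\mathrm{KL}(\tilde P_i\|P_i)\le K\gamma^2$.

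Second, define a law $R_i^k$ as follows. The output attains $W_i^k$. One uniformly chosen colluder holds a symbol maximizing the $k$th score, and the others hold the opposite symbol. Each innocent user $j'$ holds a symbol maximizing the $j$th score. Under this law all $D_i^j$ are nonnegative, and
$$\mathbb ED_i^k=(1-\tfrac1c)W_i^k\ge\tfrac14(a_i^k)^+,\qquad \mathrm{KL}(R_i^k\|P_i)\le(c+K+1)\lambda_i.$$

Let $Q_i$ give weight $\xi/\lambda_i$ to each $R_i^k$, and the remaining weight, which is at least $\frac12$, to $\tilde P_i$. Then for every $k$,
$$\sum_{i\in I}\mathbb E_{Q_i}D_i^k\ge-d_k(c)+\tfrac12\gamma A_k+\tfrac14\xi N_k\ge0.$$
By convexity,
$$\mathrm{KL}(Q_i\|P_i)\le K\gamma^2+K\xi(c+K+1)\le\frac1{2\rho c^2}.$$
By Lemma 2, the error probability for this key is at least $e^{-\ell/(2\rho c^2)-o(\ell)}$.

Suppose every key left some size unserved. Then one size $c$ would be unserved with probability at least $1/c_0$ for infinitely many $\ell$, which gives $L(c)\ge2\rho c^2$. So there is a key for which every integer in $[c_1,c_0]$ is served. Fix such a key.

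*The sizes that one score serves.* Let $J_k$ be the set of sizes served by score $k$, and discard the empty sets. Let $e_k=\min J_k$. Since $d_k\le A_k$, serving $e_k$ forces $N_k<4e_k^6A_k$.

Splitting at $c=r^{-1/2}$ gives
$$\sum_{c\ge3}\frac{r(1-r)^c}{\ln c}\le\sqrt r+\frac2\lambda\le\frac3\lambda.$$
Every $c\in J_k$ has $1/c<4\sqrt{\rho K}\,d_k(c)/A_k$. Therefore
$$\sum_{c\in J_k}\frac1{c\ln c}\le\frac{12\sqrt{\rho K}\,N_k}{A_k}\le48\sqrt{\rho K}\,e_k^6\le e_k^7.$$

Order the sets so that $c_1=e_1\le\dots\le e_{K'}$, where $K'\le K$, and put $e_{K'+1}=c_0+1$. The first $k$ sets cover the integers in $[c_1,e_{k+1})$. Comparing the sum of $1/(c\ln c)$ with its integral gives
$$\ln\ln e_{k+1}\le\ln\ln c_1+Ke_k^7\le e_k^9.$$
Thus $\ln\ln(e_{k+1}^{10})\le e_k^{10}$ for each $k$, and (14) follows. ∎

## V. Discussion

### A. Fixed error probabilities

For constant $\varepsilon$ and large $n$, which is the asymptotic regime of [6], Theorem 1 removes $c$ from both the encoder and the decoder. For large coalitions the loss in the leading constant is arbitrarily small. The bound holds at finite lengths and against all attacks. The constants $C$ from our proofs are large, and we make no claim about practical parameter sizes.

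### B. Exponentially small error probabilities

In this regime the suggestion in [7] is correct for schemes with one additive score. Theorem 4 shows that each such scheme has an effective maximum coalition size. It may appear as a cut-off, as a parameter of the score function, or in any other form. Theorems 2 and 5 show that this maximum can be doubly exponential in the overhead paid against small coalitions, and Theorem 4 shows that it cannot be larger.

The lower bounds concern real-valued additive scores that are determined by the key. They do not cover decoders that choose new score functions after inspecting the whole pirate output.

## VI. Open problems

### A. The constant 2

The scheme of Theorem 1 depends on $\delta$. We have not determined whether one fixed scheme can attain the leading constant $2$ itself.

### B. Dynamic fingerprinting

Our constructions identify one colluder in the static game. It would be useful to have a version of Theorem 1 that disconnects all colluders while keeping a single score per user, in place of the many scores of [8].

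### C. Larger alphabets

The contrarian attack and identity (5) both use the binary alphabet. The analogue of the constant $\frac{c-1}{c+1}$ for $q$-ary codes remains to be found.

## References

[1] E. Abbe and L. Zheng, "Linear universal decoding for compound channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, pp. 5999–6013, 2010.

[2] E. Amiri and G. Tardos, "High rate fingerprinting codes and the fingerprinting capacity," *SODA*, pp. 336–345, 2009.

[3] D. Boneh and J. Shaw, "Collusion-secure fingerprinting for digital data," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, pp. 1897–1905, 1998.

[4] Y.-W. Huang and P. Moulin, "On the saddle-point solution and the large-coalition asymptotics of fingerprinting games," *IEEE Trans. Inf. Forensics Security*, vol. 7, no. 1, pp. 160–175, 2012.

[5] S. Ibrahimi, B. Škorić, and J.-J. Oosterwijk, "Riding the saddle point: Asymptotics of the capacity-achieving simple decoder for bias-based traitor tracing," Cryptology ePrint Archive, 2013.

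[6] T. Laarhoven, "Asymptotics of fingerprinting and group testing: Capacity-achieving log-likelihood decoders," arXiv:1404.2825, 2014.

[7] T. Laarhoven, "Optimal sequential fingerprinting: Wald vs. Tardos," arXiv:1502.03722, 2015.

[8] T. Laarhoven, J. Doumen, P. Roelse, B. Škorić, and B. de Weger, "Dynamic Tardos traitor tracing schemes," *IEEE Trans. Inf. Theory*, vol. 59, no. 7, pp. 4230–4242, 2013.

[9] P. Meerwald and T. Furon, "Toward practical joint decoding of binary Tardos fingerprinting codes," *IEEE Trans. Inf. Forensics Security*, vol. 7, no. 4, pp. 1168–1180, 2012.

[10] P. Moulin, "Universal fingerprinting: Capacity and random-coding exponents," arXiv:0801.3837.

[11] K. Nuida, S. Fujitsu, M. Hagiwara, T. Kitagawa, H. Watanabe, K. Ogawa, and H. Imai, "An improvement of discrete Tardos fingerprinting codes," *Des. Codes Cryptogr.*, vol. 52, no. 3, pp. 339–362, 2009.

[12] J.-J. Oosterwijk, B. Škorić, and J. Doumen, "A capacity-achieving simple decoder for bias-based traitor tracing schemes," Cryptology ePrint Archive 2013/389.

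[13] B. Škorić, "Tally-based simple decoders for traitor tracing and group testing," Cryptology ePrint Archive 2014/781.

[14] B. Škorić and J.-J. Oosterwijk, "Binary and q-ary Tardos codes, revisited," *Des. Codes Cryptogr.*, vol. 74, no. 1, pp. 75–111, 2015.

[15] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," arXiv:1410.1228.

[16] G. Tardos, "Optimal probabilistic fingerprint codes," *STOC*, pp. 116–125, 2003.
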